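# Regularized Constraint-Reduced Affine Scaling Takes Doubly Exponential Time on Long Random Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winternitz, Tits and Absil (J. Optim. Theory Appl., 160:127–157, 2014) gave two constraint-reduced interior-point algorithms that tolerate rank-deficient working sets, one regularized and one based on "kernel steps". They proved global and quadratic convergence and tested both on random "tube-in-cube" problems. We prove an average-case lower bound for the regularized algorithm on that class, in exact arithmetic and under the Most-Active rule. Take a fixed number $m\ge3$ of variables, tube dimension one, $n$ tube constraints with initial slacks uniform on $(\underline c,1)$ for some $\underline c>0$, and a cube of size $R\ge n^{C}$, where $C$ depends on $m$. With probability tending to one, at least $R^{2^{n^\alpha}}$ iterations are needed to come within $1/\ln n$ of the optimal value, for every $\alpha<1/(m+1)$. For the original choice $\underline c=0$, the bound holds in expectation. For $\underline c>0$ we also prove a doubly exponential upper bound, and show that a safeguard in the step rule lowers the count to $n^{O(1)}R$. The iteration count of the kernel-step algorithm does not depend on $R$ once $R$ is large.

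**Key words:** linear optimization, constraint reduction, primal-dual interior-point, regularization, average-case complexity

**AMS Subject Classification:** 90C51; 90C05; 90C60; 65K05

## 1 Introduction

A constraint-reduced interior-point method computes each search direction from a small working set of inequality constraints [TAW06, WNTO12]. The gradients in this set need not span the space. Two remedies for such rank degeneracy are proposed in [WTA14], both built on reduced primal-dual affine scaling (rPDAS). Regularized rPDAS adds a multiple of the identity to the normal matrix. Kernel-Step rPDAS, motivated as its limit for vanishing regularization, moves along the kernel of the working constraints. The same convergence theorems are proved for both. Regularization was carried over to convex quadratic programming in [LT19].

The two algorithms are compared in [WTA14, Section 5.2] on a random polyhedral tube inside a cube of size $R$. A kernel step crosses the tube at once. The regularized algorithm needs several steps, and more in a longer tube. Both are then observed to finish quickly. This suggests that the convergence theorems could be improved to a moderate iteration bound, at least for these random problems, with regularization costing a number of steps proportional to $R$.

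In this paper we show that no such bound holds, even for tube dimension one. Crossing the tube does take about $R$ steps. During those steps, however, the iterate is pressed against the wall, and some slacks fall to about $e^{-R}$. Leaving the vertex at the end of the tube then takes about $R$ iterations. Meanwhile the step rule that yields quadratic convergence drives other slacks down to about $e^{-R^2}$. The next delay is about $R^2$, then $R^4$, and so on.

This happens on every nondegenerate tube, with a number of squarings that we bound below by a combinatorial distance in the cross-section. In three variables the exponent of $R$ is determined exactly, under two mild conditions (Theorem 4.4). For random tubes with initial slacks bounded away from zero, the number of squarings is a power of $n$, and a tube of polynomial length is enough to start them (Theorem 5.5).

The closest earlier results that we know of concern specially chosen problems or starting points. Megiddo and Shub [MS89] showed that affine-scaling trajectories started near the boundary can follow edges from vertex to vertex, and that picture underlies our analysis. Vanderbei [Van95] showed that discrete affine scaling can jam on a semi-infinite problem. The exponential lower bounds for path-following methods in [ABGJ18, AGV22] use constructed families with very large coefficients. In contrast, probabilistic analyses give polynomial bounds for a simplex method [Bor87] and for path-following methods [AJPY99, DST11]. Here the data are random and of polynomial magnitude, the starting point is the one used in the experiments of [WTA14], and the lower bound is doubly exponential.

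Section 2 states the algorithms and defines the problems. Section 3 analyzes the iteration near a vertex. Arbitrary nondegenerate tubes are treated in Section 4 and random ones in Section 5, which ends with the safeguard. Section 6 discusses the scope of the results.

## 2 Preliminaries

We consider the dual standard form $\max\{b^Ty : A^Ty\le c\}$, with $y\in\mathbb R^m$ and slacks $s=c-A^Ty$. Norms are Euclidean, $X:=\operatorname{diag}(x)$ and $S:=\operatorname{diag}(s)$. The *gap* $G(y)$ is the optimal value minus $b^Ty$. For a tolerance $\tau\in(0,1]$, let
$$k_*:=\inf\{k: G(y^k)\le\tau\}.$$

Regularized rPDAS [WTA14, Algorithm 1] has parameters $\beta\in(0,1)$ and $\xi,\bar\chi,\bar\delta>0$, which we take to be finite and otherwise arbitrary. We follow the tube-in-cube experiments of that paper in starting from $y^0=0$, $x^0=(1,\dots,1)$, $\delta^0=\bar\delta$, and in using the Most-Active rule. Under this rule the working set $Q$ indexes the $M$ smallest slacks, with ties broken by index. An iteration solves
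$$(A_QX_QS_Q^{-1}A_Q^T+\delta I)\Delta y=b \tag{1}$$
and sets $\Delta s:=-A^T\Delta y$. Write $r_i:=-\Delta s_i/s_i$. Put $\tilde x_i:=x_ir_i$ for $i\in Q$ and $\tilde x_i:=0$ otherwise, and let $\phi:=\|[\tilde x]_-\|^2+\|\Delta y\|^2$, where $[\cdot]_-$ is the negative part. The step sizes are
$$\bar t_d:=1/\max\{1,\max_i r_i\},\qquad t_d:=\max\{\beta\bar t_d,\ \bar t_d-\|\Delta y\|\}, \tag{2}$$
$$\bar t_p:=1/\max\{1,\max_{i\in Q}(1-r_i)\},\qquad t_p:=\max\{\beta\bar t_p,\ \bar t_p-\|\Delta y\|\}.$$
The updates are $y^+:=y+t_d\Delta y$, $\delta^+:=\min\{\phi,\bar\delta\}$, and
$$x_i^+:=\max\{\min\{\phi,\xi\},\ (1-t_p)x_i+t_p\tilde x_i\}\quad(i\in Q). \tag{3}$$
For $i\notin Q$, $x_i^+:=\min\{\mu^+/s_i^+,\bar\chi\}$, where $\mu^+:=(x_Q^+)^Ts_Q^+/M$. From (1) and (2),
$$A\tilde x+\delta\Delta y=b,\qquad b^T\Delta y\ge\delta\|\Delta y\|^2, \tag{4}$$
$$s_i^+=(1-t_dr_i)s_i\ \ge\ \min\{1-\beta,\|\Delta y\|\}\,s_i. \tag{5}$$

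Kernel-Step rPDAS [WTA14, Algorithm 2] uses the least-norm solution of (1) with $\delta=0$ when $b$ is in the range of $A_Q$. Otherwise it takes a *kernel step*. Then $\Delta y$ is the projection of $b$ onto the kernel of $A_Q^T$, and the step leaves the blocking constraint with slack $\theta$ times the $M$th smallest slack, where $\theta\in(0,1)$ is a parameter. The update of $x$ is the same.

A *capped tube* is a problem in $y=(u,z)\in\mathbb R^{m-1}\times\mathbb R$, $m\ge 3$, of the form
$$\max\ g^Tu+\zeta z\quad\text{s.t.}\quad a_i^Tu\le c_i\ \ (1\le i\le n),\qquad p^Tu+qz\le R, \tag{6}$$
with $\zeta,q,c_i>0$. The last constraint is the *cap* and has index $0$. The other constraints define the *cross-section* $P\subset\mathbb R^{m-1}$. We take $m<M\le n$, so $A_Q$ is rank deficient when the cap is far away.

On the cap, the objective equals $f^Tu$ plus a constant, where
$$f:=g-(\zeta/q)p .$$
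For a vertex $v$ of $P$, let $B(v)$ be its active set and $\hat B(v):=B(v)\cup\{0\}$. Define multipliers by
$$g=\sum_{i\in B(v)}\gamma_i(v)a_i,\qquad f=\sum_{i\in B(v)}\lambda_i(v)a_i .$$

**Assumption 1.** $P$ is bounded, and any $m-1$ of the $a_i$ are linearly independent. Every vertex $v$ has $|B(v)|=m-1$, and $\gamma_i(v)\ne0\ne\lambda_i(v)$ for all $i\in B(v)$.

This assumption is in force in Sections 3 and 4. Set $\lambda_0(v):=\zeta/q$ and $\lambda_i(v):=0$ for $i\notin\hat B(v)$, so that $A\lambda(v)=b$. Let $v^*$ maximize $f^Tu$ over $P$, and let $G(v):=f^T(v^*-v)$. Every vertex other than $v^*$ has a negative $\lambda_i$. For feasible $y$ and any vertex $v$,
$$G(y)=f^T(v^*-u)+(\zeta/q)s_0=G(v)+\lambda(v)^Ts. \tag{7}$$
The number of vertices of $P$ is denoted by $V$.

## 3 The regularized iteration near a vertex

### 3.1 Uniform bounds

To handle tubes of polynomial length we must keep track of constants. Call $\Gamma\ge2$ *admissible* if it bounds the following quantities, none of which involves $R$:

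- $n+1$, $V$, $1/\tau$, $1/\beta$, $1/(1-\beta)$, $\xi^{\pm1}$, $\bar\delta^{\pm1}$ and $\bar\chi$;
- $\|A\|$, $\|b\|$, $1/\zeta$, $1/q$, and $c_i^{\pm1}$ for $1\le i\le n$;
- the norm of the inverse of each nonsingular $m\times m$ submatrix of $[A\ \ I]$;
- the reciprocals of the nonzero tube slacks, the nonzero $|\gamma_i|$ and the nonzero $|\lambda_i|$ at the vertices of $P$.

Fix an admissible $\Gamma$. We write $Y\lesssim Z$ if $Y\le\Gamma^{\nu}Z$ for an absolute constant $\nu$, and $Y\asymp Z$ if also $Z\lesssim Y$. We assume that $R$ exceeds a sufficiently large absolute power of $\Gamma$.

We use a theorem of Dikin [Dik74, BT90]. If $\hat A$ has full row rank and $D$ is positive diagonal, then $D\hat A^T(\hat AD\hat A^T)^{-1}b$ is a convex combination of basic solutions of $\hat Ax=b$. Applied to $\hat A=[A_Q\ \ I]$, as in [WTA14], it gives $\|\tilde x\|\lesssim1$. Hence $\|x\|\lesssim1$ at every iteration.

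Let $\rho:=1/(2m\Gamma)$ and $J:=\{i:s_i\le\rho\}$. Any $u\in P$ is a convex combination of at most $m$ vertices, and one of these, say $v$, has weight at least $1/m$. Therefore $J\subseteq\hat B(v)$. In particular $|J|\le m$ and $J\subseteq Q$.

**Lemma 3.1.** *There is $\omega\gtrsim1$, with $\omega<1/(4\Gamma^2)$, such that $\|\Delta y\|\le\omega$ implies the following for some vertex $v$.*

1. *$J=\hat B(v)$ and $\|\tilde x-\lambda(v)\|\lesssim\|\Delta y\|$.*
2. *For $i\in J$: $|\tilde x_i-\lambda_i|\le|\lambda_i|/2$, $s_i\lesssim\|\Delta y\|$ and $s_i^+\le\rho$. For $i\notin J$: $|r_i|\le1/2$.*
3. *If $v=v^*$, then $G(y)\le\tau$.*

*Proof.* Choose $v$ with $J\subseteq\hat B(v)$. For $i\notin J$, both $|r_i|$ and $|\tilde x_i|$ are $\lesssim\|\Delta y\|$. By (4) and the bound on $A_{\hat B(v)}^{-1}$, it follows that $\|\tilde x-\lambda\|\lesssim\|\Delta y\|$. For small $\omega$ and $i\in\hat B(v)$, this gives $|\tilde x_i-\lambda_i|\le|\lambda_i|/2$. Thus $|\tilde x_i|\ge1/(2\Gamma)$, which forces $i\in J$, and $s_i=x_i|\Delta s_i|/|\tilde x_i|\lesssim\|\Delta y\|$. The remaining claims follow by decreasing $\omega$, using (7) for the last. ∎

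**Lemma 3.2.** *At every iteration $k<k_*$, we have $\phi,\delta,t_d,t_p\gtrsim1$, $\|\Delta y\|\lesssim1$, and $|r_i|\lesssim1$ for all $i$. Consequently, for every vertex $v$,*
$$\|\Delta y\|\lesssim\max_{i\in\hat B(v)}s_i. \tag{8}$$

*Proof.* Either $\|\Delta y\|>\omega$, or Lemma 3.1 applies with $v\ne v^*$ and some $\tilde x_i\le-1/(2\Gamma)$. So $\phi\gtrsim1$ at all these iterations. Hence $\delta\gtrsim1$, and $\|\Delta y\|\lesssim1$ by (4).

If $s_i^k\gtrsim1$, then $|r_i|\lesssim1$. This covers $i\notin J^k$. It also covers $i\notin J^{k-1}$, because the previous step either changed $s_i$ by at most $\rho/2$, or had $\|\Delta y\|\gtrsim1$, in which case (5) applies. In the remaining case, $i\in Q^k$ and either $k=0$ or $i\in Q^{k-1}$. Then $x_i\gtrsim1$ by (3), so $|r_i|=|\tilde x_i|/x_i\lesssim1$.

The bounds on $t_d$ and $t_p$ follow. Finally, $|\Delta s_i|\lesssim s_i$ on $\hat B(v)$ gives (8). ∎

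### 3.2 Stalls

By (4) and Lemma 3.2, an iteration $k<k_*$ with $\|\Delta y\|>\omega$ raises the objective by at least some $\eta\gtrsim1$. Choose $\sigma\gtrsim1$ so small that $\sigma\le\rho/(6\Gamma)$ and that, for $k<k_*$, the condition $\max_{i\in\hat B(v)}s_i\le\sigma$ implies
$$\|\Delta y\|\le\omega,\qquad|G(y)-G(v)|<\min\{\eta,\tau\}/2. \tag{9}$$
This is possible by (7) and (8). An iteration $k<k_*$ *rests at $v$* if it satisfies that condition. It *moves* if it rests at no vertex. The *depth* of constraint $i$ is
$$D_i:=\max\{0,\ \ln(\rho/(2s_i))\}.$$
A slack of at most $\sigma$ has depth at least $\ln(3\Gamma)>1$.

**Lemma 3.3.** *The iterations $k<k_*$ have the following properties.*

(a) *In one iteration, each depth falls by $\lesssim1$.*

(b) *A moving iteration raises the objective by $\gtrsim1$ and each depth by $\lesssim1$.*

(c) *Suppose an iteration rests at $v$. Then $v\ne v^*$. The depth $D_i$ rises by $\gtrsim1$ if $\lambda_i(v)>0$, falls by $\gtrsim1$ if $\lambda_i(v)<0$, and stays zero otherwise. Each depth rises by $\lesssim\max_jD_j$.*

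(d) *The iterations that rest at a given vertex are consecutive.*

*Proof.* Part (a) follows from $|r_i|\lesssim1$.

In a moving iteration, either $\|\Delta y\|>\omega$ or Lemma 3.1 gives $\sigma\lesssim\|\Delta y\|$. So $\|\Delta y\|\gtrsim1$, and (b) follows from (4) and (5).

In a resting iteration, Lemma 3.1 applies with the same $v$, so $v\neq v^*$. For $i\in\hat B(v)$, the ratio $r_i=\tilde x_i/x_i$ has the sign of $\lambda_i$ and magnitude $\gtrsim1$. The other slacks stay above $\rho/2$. The last claim of (c) follows from (5) and $\|\Delta y\|\gtrsim\max_{i\in\hat B(v)}s_i$.

For (d), let $k<k'$ both rest at $v$. By (9), the objective rises by less than $\eta$ between them, so all intermediate directions have norm at most $\omega$. The vertex in Lemma 3.1 then remains $v$, since $s_i^+\le\rho$ on $\hat B(v)$. Each slack in $\hat B(v)$ is therefore monotone from $k$ to $k'$, and stays at most $\sigma$. ∎

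We call the block of iterations in (d), when it is nonempty, the *stall at $v$*. The next lemma is the source of the squaring.

**Lemma 3.4.** *There is $T_0\lesssim1$ with the following property. After $T\ge T_0$ consecutive iterations resting at $v$, every constraint with $\lambda_i(v)\ge\xi$ has depth $\gtrsim T^2$.*

*Proof.* Number the iterations $0,\dots,T-1$. In this proof, call a quantity *negligible* if it is $\lesssim e^{-\kappa T}$ for some $\kappa\gtrsim1$.

Let $T/4\le k\le3T/4$. By Lemma 3.3(c), a constraint with a positive multiplier has already gained depth $\gtrsim T$, and one with a negative multiplier has yet to lose depth $\gtrsim T$. All slacks in $\hat B(v)$ are thus negligible. By (8) and Lemma 3.1, so are $\|\Delta y\|$ and $\|\tilde x-\lambda\|$.

For $\lambda_i>0$, update (3) gives
$$(\lambda_i-x_i^+)_+\le(1-t_p)(\lambda_i-x_i)_++|\tilde x_i-\lambda_i|.$$
If $\lambda_i\ge\xi$, the first argument of the maximum in (3) is at most $\lambda_i$. The same recursion then holds for $(x_i-\lambda_i)_+$. Since $t_p\gtrsim1$, these errors are negligible for $T/2\le k\le3T/4$.

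On that range, $(r_j-1)_+$ is therefore negligible for every $j$. (For $\lambda_j\le0$ it vanishes by Lemma 3.1.) Moreover, $|r_i-1|$ is negligible when $\lambda_i\ge\xi$. As $t_d\ge\bar t_d-\|\Delta y\|$, the quantity $1-t_d$ is negligible, and hence so is $s_i^+/s_i=1-t_dr_i$.

For $T\ge T_0$, each of these $\gtrsim T$ iterations raises $D_i$ by $\gtrsim T$. The other resting iterations do not lower it. ∎

## 4 Iteration counts on capped tubes

### 4.1 Crossing the tube

The *free run* is the sequence that Regularized rPDAS generates when the cap is deleted. It does not depend on $p$, $q$ or $R$. An iteration of the free run is *settled at $v$* if $s_i\le\sigma$ for all $i\in B(v)$.

**Lemma 4.1.** *Each iteration of the free run raises $z$ by $\asymp1$ and changes each depth by $\lesssim1$. The number of unsettled iterations is $\lesssim1$. In an iteration settled at $v$, the depth of $i\in B(v)$ rises by $\gtrsim1$ if $\gamma_i(v)>0$ and falls by $\gtrsim1$ if $\gamma_i(v)<0$. The other depths stay zero, and at least one $\gamma_i(v)$ is positive.*

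*Proof.* The last row of (1) is $\delta\Delta z=\zeta$. Hence $\|\Delta y\|\gtrsim1$ and $\phi\gtrsim1$. The bound on $\phi$ was the only use of $k<k_*$ in Lemma 3.2, so the bounds there on $\delta$, $\Delta y$, $r_i$ and $t_d$ hold. With (5), they prove the first sentence.

The other rows of (1) give
$$\sum_i\tilde x_ia_i+\delta\Delta u=g,\qquad g^T\Delta u\ge\delta\|\Delta u\|^2,$$
and $\Delta s_i=-a_i^T\Delta u$. These are the relations (4) for maximizing $g^Tu$ over $P$. Parts 1 and 2 of Lemma 3.1, and (8), therefore hold with $(\Delta u,B,\gamma)$ in place of $(\Delta y,\hat B,\lambda)$, by the same proofs. We take $\omega$ and $\sigma$ small enough for both settings.

As in Lemma 3.3, this gives the stated changes of depth, and shows that an unsettled iteration raises $g^Tu$ by $\gtrsim1$. The sequence $g^Tu^k$ is nondecreasing from $0$ and is $\lesssim1$, which bounds the number of such iterations. Finally, if all $\gamma_i(v)$ were negative, a settled iterate would have $g^Tu=\sum_{i\in B(v)}\gamma_i(c_i-s_i)<0$. ∎

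Choose a fixed power $C_1$ of $\Gamma$ so large that $z\le R/q-C_1$ makes the cap slack exceed $|\Delta s_0|$, every tube slack, and $q/\zeta$. The cap then neither enters $Q$ nor affects (2), and $G(y)>1$. Let $k_1$ be the first index at which the free run has $z^k>R/q-C_1$. Up to index $k_1$, the iterates $y^k$ for (6) are those of the free run. Thus
$$k_1\le k_*,\qquad k_1\asymp R,\qquad G(y^{k_1})\lesssim1,\qquad\max_iD_i^{k_1}\lesssim R. \tag{10}$$
By Lemma 3.3(b), *the number of moving iterations from $k_1$ on is $\lesssim1$*.

### 4.2 Repeated squaring

**Lemma 4.2.** *There is $C_2\lesssim1$ with the following property. Let $k_1\le k\le k_*$, and let $H$ be a set of tube constraints, all of depth at least $D\ge C_2$ at iteration $k$. Suppose that $G(v)\ge2\tau$ for every vertex with $H\subseteq B(v)$. Then, from $k$ on, at least $D/C_2$ consecutive iterations rest at one such vertex $v$. After these iterations, every constraint with $\lambda_i(v)\ge\xi$ has depth at least $D^2/C_2$.*

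*Proof.* Suppose that $s_i\le\sigma$ for all $i\in H$, and write $u$ as a convex combination of vertices. Those with $H\not\subseteq B(v)$ have total weight at most $m\sigma\Gamma\le1/4$. By (7), $G(y)>\tau$.

By Lemma 3.3(a) and induction, the slacks in $H$ therefore stay at most $\sigma$ for $\gtrsim D$ iterations, all of which precede $k_*$. Only $\lesssim1$ of them move. The others rest at vertices with $H\subseteq B(v)$, of which there are at most $\Gamma$. Lemmas 3.3(d) and 3.4 complete the proof. ∎

**Proposition 4.3.** *There is $C_3\lesssim1$ such that the $j$th stall lasts at most $(C_3R)^{2^{j-1}}$ iterations. Moreover, $k_*\le R^{2^V}$.*

*Proof.* Let $Y_j$ be the largest depth at the start of the $j$th stall. Its vertex has a negative multiplier. By Lemma 3.3(b),(c) and (10), there is $K\lesssim1$ such that the stall lasts at most $KY_j$ iterations, $Y_1\le KR$, and $Y_{j+1}\le KY_j^2$. Hence $KY_j\le(K^2R)^{2^{j-1}}$. There are at most $V-1$ stalls and $\lesssim R$ other iterations. The bound on $k_*$ follows because $R$ exceeds a large power of $\Gamma$. ∎

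A *leap* from a vertex $v$ of $P$ goes to any vertex at which all tube constraints with $\lambda_i(v)\ge\xi$ are active. Let $v_g$ maximize $g^Tu$ over $P$, and let $\ell$ be the least number of leaps from $v_g$ to $v^*$. It is finite, since following an $f$-improving edge is a leap.

**Theorem 4.4.** *Fix the parameters and all data of (6) except $R$. Suppose that Assumption 1 holds, that $v_g\ne v^*$, and that $2\tau\le G(v)$ for all $v\neq v^*$. Then, as $R\to\infty$, Regularized rPDAS has*
$$k_*=\Omega\big(R^{2^{\ell-1}}\big).$$
*Suppose in addition that $m=3$, that $v_g$ does not minimize $f^Tu$ over $P$, and that $\xi$ is at most every positive $\lambda_i(v)$. Then $\ell$ is the number of edges on the $f$-increasing path from $v_g$ to $v^*$, and*
$$k_*=\Theta\big(R^{2^{\ell-1}}\big).$$

*Proof.* By Lemma 4.1, consecutive iterations of the free run cannot be settled at different vertices. The free run is therefore eventually settled at one vertex. No $\gamma_i$ is negative there, so that vertex is $v_g$. Hence all constraints in $B(v_g)$ have depth $\Omega(R)$ at $k_1$.

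Lemma 4.2 with $H=B(v_g)$ gives $\Omega(R)$ iterations resting at $v_0:=v_g$. Suppose that $v_{j-1}$ has been obtained from $v_0$ by $j-1$ leaps, where $1\le j<\ell$. Let $H$ consist of the tube constraints with $\lambda_i(v_{j-1})\ge\xi$. The previous application of the lemma gave them depth $\Omega(R^{2^j})$. They are not all active at $v^*$, because $j<\ell$. Lemma 4.2 gives $\Omega(R^{2^j})$ iterations resting at a vertex $v_j$ one leap away. Taking $j=\ell-1$ proves the first claim.

Now let $P$ be a polygon. A vertex at which $f^Tu$ is neither largest nor smallest has exactly one positive tube multiplier, and it belongs to the edge leading to the better neighbor. This identifies $\ell$, and shows that each leap above either stays in place or advances along the path.

Rename the path $w_0=v_g,w_1,\dots,w_\ell=v^*$. Since only $O(1)$ iterations move after $k_1$, the first stall is at $w_0$, and it has length $\Omega(R)$. At the end of a stall of length $\Omega(R)$ at $w_j$, the edge $w_jw_{j+1}$ has depth $\Omega(R^2)$ by Lemma 3.4. The next stall, if there is one, is thus on that edge. By Lemma 3.3(d) it is at $w_{j+1}$. If $j+1<\ell$, Lemma 4.2 shows that it does occur and has length $\Omega(R^2)$. There is no stall at $v^*$. Hence there are exactly $\ell$ stalls, and Proposition 4.3 gives the upper bound. ∎

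For example, a tube over a regular decagon can require $\Theta(R^8)$ iterations. Kernel steps remove the dependence on $R$ altogether.

**Proposition 4.5.** *Under Assumption 1, the number of iterations that Kernel-Step rPDAS needs to reach $G(y)\le\tau$ on (6) is finite, and is the same for all $R>\max_ic_i$.*

*Proof.* The first working set consists of tube constraints, and its kernel is the $z$-axis. So the first step is a kernel step along $(0,\zeta)$. It leaves the tube slacks unchanged and gives the cap a slack that does not depend on $R$. Thus $(x^1,s^1)$ does not depend on $R$, and neither do the later pairs $(x^k,s^k)$ or the gaps.

By [WTA14, Theorem 4.15], the algorithm converges to the optimal set if the primal is feasible, the dual is strictly feasible, and the active gradients are linearly independent at every feasible point. These conditions hold here. ∎

## 5 Random tube-in-cube problems

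### 5.1 The model

With tube dimension one, the generator of [WTA14, Section 5.2] draws a standard normal $b$ and $n$ uniform unit vectors in $\mathbb R^m$. It projects the latter onto a random hyperplane, assigns them right-hand sides $c_i$, and adds the constraints $\|y\|_\infty\le R$. We let the $c_i$ be independent and uniform on $(\underline c,1)$, where $0\le\underline c<1$. The original generator has $\underline c=0$. Almost surely the solution is unique and the active gradients are independent everywhere, so the global and quadratic convergence theorems of [WTA14] apply.

Both algorithms are invariant under orthogonal changes of variables. We may therefore use the following equivalent model, whose components are independent.

- Each $a_i$ consists of the first $m-1$ coordinates of a uniform unit vector $\hat a_i\in\mathbb R^m$, and $c_i$ is as above.
- The vector $b=(g,\zeta)$ is standard normal, conditioned on $\zeta>0$.
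- The cube is $\|Oy\|_\infty\le R$, where $O$ is a Haar-distributed orthogonal matrix.

Among the $2m$ facet normals of the cube, let $(p,q)$ have the largest last coordinate, and let $q'$ be the next largest such coordinate. Then $m^{-1/2}\le q\le1$, and $q$ has a bounded density. Given $q$, the vector $p$ is uniform on the sphere of radius $\sqrt{1-q^2}$.

Throughout this section, $m\ge3$, $\underline c$ and the parameters $\beta,\xi,\bar\chi,\bar\delta$ are fixed, $\tau\ge n^{-2}$, and $n\to\infty$. Estimates are uniform in $m<M\le n$ and in $R\ge n^C$, where $C$ is a sufficiently large constant depending only on $m$.

**Lemma 5.1.** *There are $C_0=C_0(m)$ and an event $\mathcal G$ of probability $1-o(1)$ on which the following hold. Assumption 1 is satisfied, and $\Gamma=n^{C_0}$ is admissible. The optimal value and the iterates $y^k$ of either algorithm are those of the capped tube (6).*

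*Proof.* The $a_i$ positively span $\mathbb R^{m-1}$ with probability $1-o(1)$, and then $P$ is bounded.

Consider the three matrices obtained by appending $p$, $g$ or $f$ to $[a_1\cdots a_n]$, and the matrix with columns $(a_i,c_i)$. Each has independent columns. Each column $w$ satisfies $\Pr(|e^Tw|\le t)=O(t)$, uniformly over unit vectors $e$. Indeed, one-dimensional marginals of the uniform law on the sphere have bounded density for $m\ge3$. For $p$ we take a union bound over the rows of $O$, and for $f$ we condition on $(\zeta,O)$.

The absolute value of a determinant is the product of the distances from each column to the span of the preceding ones. So, for $t<1$, each minor is smaller than $t^m$ in magnitude with probability $O(t)$. There are $O(n^m)$ minors, and we take $t=n^{-m-1}$.

With probability $1-o(1)$ we also have $\|b\|\le n$, $\zeta\ge1/n$, $q-q'\ge1/n$ and $\min_ic_i\ge n^{-2}$. A minor of $A$ that uses the last row is either zero or $\pm q$ times a minor of $[a_1\cdots a_n]$, possibly the empty one. Cramer's rule and $V\le n^{m-1}$ now give the first two claims.

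On the part of the feasible set of (6) where $b^Ty\ge0$, we have $\|u\|\le K$ and $-K\le z\le R/q+K$ for some $K\lesssim1$. Each remaining cube constraint has slack at least $R(1-q'/q)-2K\ge R/n-2K$ there, which exceeds every tube slack. All search directions increase $b^Ty$. These constraints therefore never enter $Q$ and never block a step, and they do not change the optimal value. ∎

### 5.2 The lower bound

In a tube of polynomial length, the free run need not have reached $v_g$ by time $k_1$. We use the randomness of the cube instead.

**Lemma 5.2.** *There is a function $\psi$, depending only on $m$, with $\psi(\vartheta)\to0$ as $\vartheta\to0$, such that the following holds for $0<\vartheta<1/2$. Conditionally on the tube constraints, the probability that $\mathcal G$ holds and the following condition fails is at most $\psi(\vartheta)+1/n$:*

(L) *$\vartheta\le\|f\|\le\vartheta^{-1/2}$, and some tube constraint $i$ has $D_i^{k_1}\ge R^{1/3}$ and $3\vartheta\le\angle(a_i,f)\le\pi-3\vartheta$.*

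*Proof.* Condition also on $b$, which fixes the free run. We may suppose that $\mathcal G$ holds for some $O$, so that Lemma 4.1 applies.

Let $T:=\lceil\sqrt R\rceil$. Call $k$ *good* if $k\ge T$ and the preceding $T$ iterations are settled. They are then settled at the same vertex, so some depth at $k$ is $\gtrsim T$, and hence at least $R^{1/3}$. The number of indices that are not good is $\lesssim T$.

The event $k_1=k$ means $z^{k-1}\le R/q-C_1<z^k$. It confines $q$ to an interval of length $\lesssim1/R$. So $k_1$ fails to be good with probability $\lesssim T/R$, which is at most $1/n$ by the choice of $C$.

Now condition on $q$ as well. This fixes $k_1$ and a deepest tube constraint $i$ at $k_1$, while the direction of $p$ remains uniform. Fix a unit vector $e\perp a_i$. Suppose that $\|f\|\le\vartheta^{-1/2}$, but that $\|f\|<\vartheta$ or the angle condition fails. Then
$$|e^Tg-(\zeta/q)e^Tp|=|e^Tf|\le3\sqrt\vartheta .$$
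The variable $(\zeta/q)e^Tp$ is $\zeta\sqrt{1-q^2}/q$ times one coordinate of a uniform unit vector in $\mathbb R^{m-1}$. That coordinate has a uniformly continuous distribution function, since $m\ge3$. The factor is almost surely positive, and its law, like that of $\|f\|$, depends only on $m$. Averaging over $(b,q)$ and using dominated convergence gives $\psi$. ∎

Call $P$ *$h$-round with radius $d$* if it contains the ball of radius $d$ about $0$ and lies in the ball of radius $d/\cos h$ about $0$.

**Lemma 5.3.** *Let $P$ be $h$-round with radius $d$, let $0<h<\vartheta<\pi/2$, and let $v$ be a vertex.*

(a) *$\angle(a_i,v)\le h$ for all $i\in B(v)$.*

(b) *If $\vartheta\le\angle(v,f)\le\pi-\vartheta$, then $f^Tv$ differs from both extreme values of $f^Tu$ on $P$ by at least $d\|f\|(1-\cos\vartheta/\cos h)$. Moreover, one tube multiplier $\lambda_i(v)$ is at least $\Lambda$ and one is at most $-\Lambda$, where*
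$$\Lambda:=\frac{\|f\|}{2m}\Big(\frac{\sin\vartheta}{\tan h}-1\Big).$$

(c) *Otherwise, $f^Tv$ is within $d\|f\|(1/\cos h-\cos\vartheta)$ of an extreme value.*

*Proof.* Part (a) follows from $a_i^Tv=c_i\ge d\|a_i\|$ and $\|v\|\le d/\cos h$. The statements about $f^Tv$ follow from the two inclusions and $\|v\|\ge d$.

For the multipliers, put $w_i:=\lambda_ia_i^Tv/\|v\|$ for $i\in B(v)$. Splitting $f=\sum\lambda_ia_i$ into components parallel and orthogonal to $v$ gives
$$\Big|\sum w_i\Big|\le\|f\|,\qquad\|f\|\sin\vartheta\le\tan h\sum|w_i|.$$
The positive and the negative parts of the $w_i$ thus each sum to at least $m\Lambda$ in magnitude. Since $0<a_i^Tv/\|v\|\le1$, the claim follows. ∎

**Proposition 5.4.** *Suppose that $\mathcal G$ and (L) hold, and that $P$ is $h$-round with radius $d$, where $h<\vartheta$. If*
$$\Lambda\ge\xi\qquad\text{and}\qquad d\|f\|(1-\cos\vartheta/\cos h)\ge2\tau, \tag{11}$$
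*then $k_*\ge R^{2^{\lfloor\vartheta/h\rfloor-3}}$.*

*Proof.* Let $i_0$ be the constraint in (L), and let $E_j:=C_2(R^{1/3}/C_2)^{2^j}$. Suppose that $j\le\lfloor\vartheta/h\rfloor-1$ and that, at some iteration between $k_1$ and $k_*$, a tube constraint $i_j$ has depth at least $E_j$ and $\angle(a_{i_j},a_{i_0})\le2jh$. This holds for $j=0$.

By Lemma 5.3(a), every vertex $v$ with $i_j\in B(v)$ makes an angle of at most $(2j+1)h\le2\vartheta$ with $a_{i_0}$. So Lemma 5.3(b) applies to it. By (11), $G(v)\ge2\tau$ and some tube multiplier at $v$ is at least $\xi$.

Lemma 4.2 with $H=\{i_j\}$ now gives $k_*\ge E_j/C_2$. It also gives a constraint $i_{j+1}$ of depth at least $E_j^2/C_2=E_{j+1}$. This constraint shares a vertex with $i_j$, so their normals differ by an angle of at most $2h$, and the induction continues.

Take $j=\lfloor\vartheta/h\rfloor-1$ and use $R^{1/3}/C_2\ge R^{1/4}$. ∎

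It remains to show that $P$ is round. We use a standard covering argument, of the kind applied to diameters of random polytopes in [BDGHL22].

**Theorem 5.5.** *Let $m\ge3$, $0<\underline c<1$, $0<\alpha<1/(m+1)$, $\tau=1/\ln n$, and $R\ge n^C$. With probability $1-o(1)$, Regularized rPDAS with the Most-Active rule satisfies*
$$R^{2^{n^\alpha}}\le k_*\le R^{2^{n^{m-1}}}.$$

*Proof.* The upper bound follows from Lemma 5.1 and Proposition 4.3.

For the lower bound, fix $\alpha'\in(\alpha,1/(m+1))$ and put $h:=n^{-\alpha'}$, $d:=\underline c$ and $\vartheta:=(\ln n)^{-1/4}$. Take an $h/4$-net, in angular distance, of the unit sphere of $\mathbb R^{m-1}$, with $O(h^{-(m-2)})$ points. Say that constraint $i$ *covers* a net point $e$ if
$$\angle(\hat a_i,(e,0))\le h/4\qquad\text{and}\qquad c_i\le d\cos(h/2)/\cos h .$$
This has probability $\Omega(h^{m-1}\cdot h^2)$. Since $nh^{m+1}$ is a positive power of $n$, every net point is covered with probability $1-o(1)$.

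In that case, each $u\in P$ has a covering constraint with $a_i^Tu\ge\|u\|\cos(h/2)$, so $\|u\|\le d/\cos h$. As all $c_i\ge d$ and $\|a_i\|\le1$, $P$ is $h$-round with radius $d$.

By Lemmas 5.1 and 5.2, $\mathcal G$ and (L) hold with probability $1-o(1)$. Then $\Lambda=\Omega(\vartheta^2/h)\to\infty$, and
$$d\|f\|(1-\cos\vartheta/\cos h)=\Omega\big((\ln n)^{-3/4}\big).$$
So (11) holds for large $n$. Finally, $\lfloor\vartheta/h\rfloor-3\ge n^\alpha$ for large $n$, and Proposition 5.4 applies. ∎

**Corollary 5.6.** *Let $\underline c=0$, as in [WTA14], and let $m\ge3$ and $R\ge n^C$.*

(a) *For $\tau=1/\ln n$, $0<\alpha<1/(m+1)$ and all large $n$, we have $\mathbb E\,k_*\ge R^{2^{n^\alpha}}$.*

(b) *For $\tau=n^{-2}$ and every fixed $j$, we have $\liminf_{n\to\infty}\Pr(k_*\ge R^j)>0$.*

*Proof.* With probability $2^{-n}$, all $c_i$ exceed $1/2$. Conditioning on this event gives the model with $\underline c=1/2$. Theorem 5.5, with a slightly larger $\alpha$, proves (a).

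For (b), fix $\vartheta$ with $\psi(\vartheta)<1/2$. Then fix $h<\vartheta$ so small that $2^{\lfloor\vartheta/h\rfloor-3}\ge j$ and that $\Lambda\ge\xi$ whenever $\|f\|\ge\vartheta$. Put $d:=1/n$. The second condition in (11) then follows from (L) for large $n$.

The probability that all $c_i\ge d$ has a positive limit. Given this event, the constraints remain independent, and each covers a given net point with probability $\Omega(1/n)$. The net has a fixed size. Assigning a separate block of $\Omega(n)$ constraints to each net point shows that $P$ is $h$-round with radius $d$ with probability bounded away from zero. Lemmas 5.1 and 5.2 and Proposition 5.4 complete the proof. ∎

### 5.3 A safeguarded step

Lemma 3.4 relies on the step (2) becoming almost full near a nonoptimal vertex. Define the *safeguarded* algorithm by
$$\text{using (2) if }\|[\tilde x]_-\|^2\le\|\Delta y\|,\qquad\text{and }t_d:=\beta\bar t_d\text{ otherwise.}$$
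Near the solution, Lemma 3.1 gives $\|[\tilde x]_-\|\lesssim\|\Delta y\|$ for short directions. So the original rule is used there whenever $\|\Delta y\|$ is small enough.

**Theorem 5.7.** *Under the assumptions of Theorem 5.5, the safeguarded algorithm has $k_*\le n^{C'}R$ with probability $1-o(1)$, where $C'$ depends only on $m$.*

*Proof.* Lemmas 3.1–3.3, 4.1, 5.1 and 5.2 use the step rule only through (5) and $\beta\bar t_d\le t_d<\bar t_d$. They remain valid, as does (10). Take $h$ and $\vartheta$ as in Theorem 5.5, and suppose that $\mathcal G$, (L) and roundness hold.

We first show that the vertex of every stall has a large negative multiplier. The first stall, if there is one, begins within $\lesssim1$ iterations of $k_1$. The deep constraint in (L) is therefore active at its vertex $v_0$. By Lemma 5.3 and (11), $f^Tv_0$ exceeds the minimum of $f^Tu$ on $P$ by at least $2\tau$.

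By (9) and monotonicity of the gap, the vertex $v$ of any stall has $\tau/2\le G(v)\le G(v_0)+\tau$. So $f^Tv$ is at least $\tau/2$ from both extreme values. Apply Lemma 5.3 with the angle $1/\ln n$ in place of $\vartheta$. Since $\|f\|\le(\ln n)^{1/8}$, case (c) is impossible for large $n$. Hence some $\lambda_i(v)\le-\Lambda_n$, where $\Lambda_n=\Omega(\vartheta/(h\ln n))\to\infty$.

In a resting iteration, $\|[\tilde x]_-\|^2\ge1/(4\Gamma^2)>\|\Delta y\|$. Thus $t_d=\beta\bar t_d$, and each depth rises by at most $\kappa:=-\ln(1-\beta)$.

By (3), Lemma 3.1 and $t_p\gtrsim1$, after the first $\lesssim1$ iterations of a stall we have $x_i\ge\lambda_i/4$ when $\lambda_i>0$, and $x_i\le\xi$ when $\lambda_i<0$. From then on all $r_i\le6$, so $t_d\ge\beta/6$. The slack with multiplier at most $-\Lambda_n$ then grows by a factor of at least $1+\beta\Lambda_n/(12\xi)$ per iteration. Its depth is at least $\ln(3\Gamma)$, so for large $n$ that depth falls by at least $m\kappa+1$. Only $m$ depths are nonzero, so $\sum_iD_i$ falls by at least $1$.

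From $k_1$ on, the moving iterations and the initial parts of the stalls number $\lesssim1$ in total, and each raises $\sum_iD_i$ by $\lesssim1$. At $k_1$ this sum is $\lesssim R$. Therefore $k_*\lesssim R$. ∎

## 6 Concluding Remarks

The convergence theorems for Regularized rPDAS cannot be improved to a polynomial bound, or even a singly exponential one, on the expected number of iterations for its random test class. The delay comes from two features acting together. Regularization makes the crossing of the tube slow, which leaves some slacks very small. The step rule then squares the delay repeatedly. Kernel steps make the count independent of the tube length (Proposition 4.5), and the safeguard makes it polynomial in $n$ and $R$ in the setting of Theorem 5.5.

The results are asymptotic, concern the absolute error in the objective, and assume exact arithmetic. The slacks involved fall far below machine precision, and there is no conflict with the experiments of [WTA14], which use $R=100$. For $\underline c=0$, the doubly exponential bound is proved only in expectation. We have not treated higher tube dimensions or the predictor-corrector methods of [WNTO12, LT19], and we have not bounded the iteration count of Kernel-Step rPDAS in terms of $n$.
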